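# A Short Proof of the Tight Bound $k!$ for Shortest-Path Labeling with $k$-Cycle Elimination

Claude

*Autonomous unpublished manuscript*

Labeling algorithms for the shortest-path problem with resource constraints and $k$-cycle elimination must keep some dominated labels. Irnich and Villeneuve (2006) bounded their number by showing that a properly decreasing chain of intersections of hole sets has length at most $k\,(k-1)!^2$. They conjectured that the exact bound is $k!$. We prove the bound $k!$ for every $k\ge 2$ in a few lines: the labels of a chain give linearly independent polynomials in a space of dimension $k!$. Hence at most $k!$ useful labels at one node have the same resource vector, and an instance with $k+2$ nodes attains this number. The argument does not use the bound $(k-1)!^2$ on the number of set forms, on which the original proof rests. For completeness, we derive that bound separately by a direct count.

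*Key words:* shortest paths; cycle elimination; dominance; polynomial method

## 1. Introduction

Column-generation methods for vehicle routing find new routes by solving a shortest-path problem with resource constraints (SPPRC). Forbidding all cycles makes this subproblem strongly NP-hard (Dror 1994), while allowing all cycles weakens the resulting lower bounds. The SPPRC with $k$-cycle elimination (SPPRC-$k$-cyc) forbids only the cycles with at most $k$ arcs. The ways in which a path may continue then depend on its last $k$ nodes. An algorithm that treated all these endings separately could hold on the order of $n^{k-1}$ labels per node and resource vector in a digraph with $n$ nodes.

The main theorem of Irnich and Villeneuve (2006, Theorem 2) removes this dependence on $n$. They collect the forbidden continuations of a label in its *hole set* and show that a properly decreasing chain of intersections of hole sets has length at most $k\,(k-1)!^2$. This bounds the number of useful labels that share a node and a resource vector. In their Remark 1 they conjecture that the tight bound is $k!$.

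We prove their theorem with the conjectured constant, for all $k\ge2$. Number the nodes, and let $p_1,\dots,p_{k-1}$ be the nodes that precede the end of a path, the most recent first. Its hole set is the set of continuations at which

$$\prod_{i,j\ge1,\ i+j\le k}(x_i-p_j)$$

vanishes. An intersection of zero sets can shrink only when the new polynomial lies outside the span of the earlier ones, and all these polynomials are combinations of the same $k!$ monomials. This is the whole argument. The only outside fact it uses is that a space of dimension $d$ contains at most $d$ linearly independent vectors.

Section 2 defines the problem and its useful labels. Section 3 reviews earlier bounds and the origin of the technique. Section 4 contains the proofs; the main theorem needs only Sections 4.1 and 4.3. Section 5 gives two extensions, and Section 6 concludes.

## 2. Resource Constraints, Labels, and Useful Paths

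Fix $k\ge2$. Let $G=(V,A)$ be a simple digraph with $V=\{1,\dots,n\}$ and source $s$. Paths may repeat nodes. A sequence is *$k$-cycle free* if any two equal entries are more than $k$ positions apart.

Each arc $(v,w)$ has a consumption vector $t_{vw}\in\mathbb R^R$, and each node $v$ has a window $[a_v,b_v]\subseteq\mathbb R^R$. Along a path $(v_0,\dots,v_p)$, put

$$T_0=a_{v_0},\qquad T_i=\max\{a_{v_i},\,T_{i-1}+t_{v_{i-1}v_i}\}\quad(1\le i\le p).$$

Maxima and inequalities are taken componentwise. The path is *resource-feasible* if $T_i\le b_{v_i}$ for all $i$, and its *resource vector* is $T_p$.

We identify a *label* $L$ at node $v$ with a resource-feasible, $k$-cycle-free path from $s$ to $v$, and write $res(L)$ for its resource vector. The node $j$ steps before the end of $L$, if there is one, is $pred^j(L)$. The SPPRC-$k$-cyc asks for the pareto-optimal resource vectors of the labels at each node.

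For labels at the same node, write $L'\prec L$ if $res(L')\le res(L)$ and, in case of equality, $L'$ comes before $L$ in a fixed total order on paths. This relation is transitive. Let $\mathcal E(L)$ be the set of node sequences $Q$, possibly empty, for which the concatenation $(L,Q)$ is a $k$-cycle-free path. Following Irnich and Villeneuve (2006), we call $L$ *useful* if

$$\mathcal E(L)\not\subseteq\bigcup_{L'\prec L}\mathcal E(L').\tag{1}$$

These are the labels that their dominance rule cannot discard. The set of useful labels at $v$ is denoted by $U(v)$.

## 3. A Review of Earlier Bounds

### 3.1. Bounds from Set Forms

The case $k=2$, in which two labels suffice, goes back to Houck et al. (1980). For general $k$, Irnich and Villeneuve (2006) write an intersection of hole sets as a union of patterns with wildcards, called *set forms*. Their proof has two stages. First, they set up a recurrence over subsets of positions and solve it by induction, which shows that $(k-1)!^2$ set forms suffice. Second, they count how often set forms can be refined or deleted along a chain, which gives $k\,(k-1)!^2$. They obtain the exact value $6$ for $k=3$ by enumeration, and they note, without giving a construction, that chains of length $k!$ exist. Bode and Irnich (2014) treat a related combination of loop-elimination constraints in arc routing.

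### 3.2. Bounds from Set Pairs and Linear Algebra

Fluschnik et al. (2024) meet the same condition on continuations in their work on locally rainbow walks. They express it as disjointness of two sets of (color, position) pairs and apply the representative-family theorem of Fomin et al. (2016). In our notation, they obtain representative families of size at most $(ek)^k$.

The bound $k!$ can also be reached by combining their encoding with a theorem of Alon (1985), whose proof uses exterior algebra. That theorem concerns pairs of sets $(A_t,B_t)$ with $A_t\cap B_t=\emptyset$ and $A_h\cap B_t\ne\emptyset$ for $h<t$. If each $A_t$ has at most $r_i$ elements and each $B_t$ at most $s_i$ elements in the $i$th class of a partition of the ground set, then there are at most $\prod_i\binom{r_i+s_i}{r_i}$ pairs. Our situation corresponds to $r_i=k-i$ and $s_i=1$. We know of no earlier mention of this connection with the conjecture.

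The proof below uses neither of these theorems. Its technique is the classical triangular criterion for linear independence (Babai and Frankl 1992). Products of differences appear, as resultants, in Blokhuis's (1990) proof of Bollobás's set-pair theorem, and Wahlström (2023) bounds representative sets by the dimension of a space of polynomials. Our contribution is to apply this technique to hole sets, where counting the degree in each variable separately gives the exact answer.

## 4. Bounds for Intersections of Hole Sets

### 4.1. Describing the Forbidden Extensions

Suppose that $Q=(w_1,\dots,w_\ell)$ is appended to a label $L$. The nodes $pred^j(L)$ and $w_i$ are then $i+j$ positions apart. The predecessors that are forbidden at position $i\in\{1,\dots,k-1\}$ therefore form the set

$$F_i(L)=\{pred^j(L):1\le j\le k-i\},\qquad |F_i(L)|\le k-i,\tag{2}$$

where predecessors that do not exist are omitted. Given a set $\mathcal X$ of node sequences, the *hole set* of $L$ is

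$$H(L)=\{Q\in\mathcal X:\ w_i\in F_i(L)\text{ for some }i\le\min\{\ell,k-1\}\}.\tag{3}$$

Our upper bounds hold for every $\mathcal X$, for example for $V^{k-1}$ or for the set of all $k$-cycle-free paths. For dominance at a node $v$, the natural choice is

$$\mathcal X_v=\{Q:(v,Q)\text{ is a $k$-cycle-free path}\}.$$

With this choice, every label $L$ at $v$ satisfies

$$\mathcal E(L)=\mathcal X_v\setminus H(L).\tag{4}$$

Sequences outside $\mathcal X_v$, such as those that return to $v$ too early, are forbidden for all labels at $v$ alike. Adding them to every hole set does not affect whether a chain decreases properly.

### 4.2. Counting the Set Forms of an Intersection

This subsection recovers Theorem 1 of Irnich and Villeneuve (2006) and is not used later. The branching and the extremal example are theirs; we replace their recurrence by a direct count.

A *set form* is a vector $\sigma\in(V\cup\{\cdot\})^{k-1}$. It stands for the set of all $Q\in\mathcal X$ that have $w_i=\sigma_i$ wherever $\sigma_i$ is not the wildcard "$\cdot$".

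**Theorem 1** *For $k\ge2$, every intersection $I=H(L_1)\cap\dots\cap H(L_q)$ is a union of at most $(k-1)!^2$ set forms. In a sufficiently large complete digraph with wide enough windows, and with $\mathcal X=\mathcal X_v$ or $\mathcal X=V^{k-1}$, there are $k-1$ labels at $v$ that require this number.*

**Proof:** Say that $\sigma$ *blocks* $L$ if $\sigma_i\in F_i(L)$ for some $i$. A *code* consists of an ordering of the $k-1$ positions and a number $j_i\in\{1,\dots,k-i\}$ for each position $i$. There are $(k-1)!^2$ codes.

A code produces at most one set form, as follows. Start with wildcards only and visit the positions in the given order. At position $i$, take the first label $L$ that is not yet blocked and put $\sigma_i=pred^{j_i}(L)$; stop if this label or this predecessor does not exist. Keep the final form if it blocks all labels. Every kept form is contained in $I$.

Conversely, given $Q\in I$, choose a code step by step so that $\sigma$ agrees with $Q$. The first unblocked label $L$ satisfies $w_i=pred^j(L)$ for some $i$ and some $j\le k-i$. Position $i$ is still a wildcard, since otherwise $L$ would be blocked. Visit it next, with $j_i=j$. Once all labels are blocked, complete the code arbitrarily. The resulting form is kept and contains $Q$.

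For tightness, take $k-1$ labels whose sets $F_1(L)$ are pairwise disjoint and have $k-1$ elements each. A sequence of $k-1$ distinct nodes from these sets lies in $I$ exactly when its positions are matched bijectively to the labels, with $w_i\in F_i(L)$ for the label $L$ matched to $i$. There are $(k-1)!^2$ such sequences in $I$, which settles $k=2$. For $k\ge3$, replacing any one entry by an unused predecessor of another label gives a sequence in $\mathcal X\setminus I$. Hence a form within $I$ that contains one of these sequences has no wildcard, and each sequence needs its own form. $\square$

### 4.3. Counting the Labels with a Common Resource Vector

We now prove the main theorem. Since $k!\le k\,(k-1)!^2$, with strict inequality for $k\ge3$, it contains Theorem 2 of Irnich and Villeneuve (2006).

**Theorem 2** *Let $k\ge2$, let $L_1,\dots,L_q$ be labels, and put $I_t=H(L_1)\cap\dots\cap H(L_t)$. If $I_1\supsetneq I_2\supsetneq\dots\supsetneq I_q$, then $q\le k!$.*

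**Proof:** Assign to $L_t$ the nonzero real polynomial

$$f_t(x_1,\dots,x_{k-1})=\prod_{i=1}^{k-1}\ \prod_{p\in F_i(L_t)}(x_i-p).$$

Evaluate it at $Q\in\mathcal X$ by substituting the first $k-1$ entries of $Q$, padded with zeros if $Q$ is shorter. As $0$ is not a node, (3) says that $Q\in H(L_t)$ if and only if $f_t(Q)=0$.

For $t\ge2$, choose $Q\in I_{t-1}\setminus I_t$. Then $f_1,\dots,f_{t-1}$ vanish at $Q$ and $f_t$ does not, so $f_t$ is not in their span. Thus $f_1,\dots,f_q$ are linearly independent.

By (2), each $f_t$ is a linear combination of the monomials $x_1^{e_1}\cdots x_{k-1}^{e_{k-1}}$ with $0\le e_i\le k-i$. There are $k(k-1)\cdots2=k!$ such monomials, so $q\le k!$. $\square$

For example, let $k=3$. A path ending in $(a,b,v)$ has the polynomial $(x_1-a)(x_1-b)(x_2-b)$. The six monomials $1,\ x_1,\ x_1^2,\ x_2,\ x_1x_2,\ x_1^2x_2$ explain the value $6$ that was previously found by enumeration.

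**Corollary 1** *A set of useful labels at $v$ that is totally ordered by $\prec$ has at most $k!$ members. In particular, at most $k!$ useful labels at $v$ have the same resource vector. If the consumptions and windows of the first $R-1$ resources are integral, then*

$$|U(v)|\le k!\prod_{r=1}^{R-1}(b_v^r-a_v^r+1).$$

**Proof:** Let $L_1\prec\dots\prec L_q$ be useful, and take $\mathcal X=\mathcal X_v$. For $t\ge2$, (1) gives a sequence in $\mathcal E(L_t)$ that lies in no $\mathcal E(L_h)$ with $h<t$. By (4), it belongs to $I_{t-1}\setminus I_t$. Theorem 2 gives $q\le k!$. The other two statements follow because labels that agree in their first $R-1$ resources are totally ordered by $\prec$. $\square$

**Remark 1** As in the conclusions of Irnich and Villeneuve (2006), the factor multiplies the number of resource states. The number of pareto-optimal vectors at $v$ cannot take its place. To see this, take the digraph formed by the paths $(s,y,v)$ and $(s,z_i,v)$, $1\le i\le N$, and the arc $(v,y)$. Give these paths the resource vectors $(2,2)$ and $(2+i,\,3+N-i)$. Only the first vector is pareto-optimal at $v$. The other $N$ labels are still useful, because they are pairwise incomparable and, unlike the first, can be extended to $y$.

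### 4.4. An Instance that Attains the Bound

Together with Theorem 2, the next result proves the conjecture of Irnich and Villeneuve.

**Theorem 3** *For every $k\ge2$, there is an instance with $k+2$ nodes and two resources in which $k!$ useful labels at a node $v$ have the same resource vector. For $\mathcal X=\mathcal X_v$ or $\mathcal X=V^{k-1}$, these labels, taken in any order, give a properly decreasing chain of length $k!$.*

**Proof:** Let $W$ be a set of $k$ nodes. Take the complete digraph on $W\cup\{v\}$ and add a source $s$ with arcs to all nodes of $W$. Every arc consumes $(1,-1)$. The window is $\{(0,0)\}$ at $s$ and $[0,2k]\times[-2k,0]$ elsewhere. For each ordering $u=(u_1,\dots,u_k)$ of $W$, put

$$L_u=(s,u_{k-1},\dots,u_1,v),\qquad Q_u=(u_k,u_{k-1},\dots,u_2).$$

The $i$th entry of $Q_u$ is $u_{k+1-i}$, and $F_i(L_u)=\{u_1,\dots,u_{k-i}\}$. Hence $Q_u\notin H(L_u)$.

Now let $u'\ne u$, and let $j$ be the first index at which the two orderings differ. Then $u'_j=u_l$ for some $l>j$. This node occupies position $i=k+1-l$ of $Q_u$, and it lies in $F_i(L_{u'})$ because $j\le l-1=k-i$. Hence $Q_u\in H(L_{u'})$. So $Q_u$ leaves the intersection exactly when $L_u$ is added, and the chain decreases properly.

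A label with $p$ arcs has resource vector $(p,-p)$, so it can be dominated only by labels with $p$ arcs. The labels at $v$ with $k$ arcs are exactly the $L_u$. Among them, only $L_u$ admits the extension $Q_u$. Thus every $L_u$ is useful. $\square$

## 5. Extensions

The proof of Theorem 2 uses nothing about the sets $F_i(L)$ except their sizes. If there are $m$ positions and every label forbids at most $d_i$ symbols at position $i$, the same proof bounds the length of a properly decreasing chain by

$$\prod_{i=1}^m(d_i+1).\tag{5}$$

This covers two variants considered by Irnich and Villeneuve (2006, Sections 6.5 and 7.3).

### 5.1. Reduced Hole Sets

One may delete a node from $F_i(L)$ when the resource windows already prevent $L$ from reaching it at position $i$. Deletions preserve $|F_i(L)|\le k-i$, so chains formed from the reduced hole sets also have length at most $k!$.

### 5.2. Cycles of Tasks

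Suppose that nodes and arcs carry sequences of tasks, and that the task sequence of a path must be $k$-cycle free. Assume that all labels at $v$ end with the same $c$ tasks, where $0\le c\le k$. Conflicts with these shared tasks are excluded through the choice of $\mathcal X$. The earlier tasks of a label forbid at most $k+1-c-i$ symbols at position $i\le k-c$, and none at later positions. By (5), chains have length at most $(k+1-c)!$.

## 6. Conclusions

For every $k\ge2$, the largest possible number of useful labels with a common node and resource vector in the SPPRC-$k$-cyc is exactly $k!$. The upper bound is a single dimension count and does not depend on how hole sets are stored or intersected. Set forms remain a way to implement the dominance test, but they are not needed to bound the number of labels.
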